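# Approximate Message Passing with Guessing: Exact Phase Retrieval from 2n Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a complex signal of dimension $n$ from the noiseless magnitudes of $m$ i.i.d. Gaussian measurements. The amplitude-based message passing algorithm of Ma, Xu and Maleki needs $m\approx2.48n$. Bayes-optimal message passing, the best efficient method known, stalls below $m\approx2.027n$. We design a message passing algorithm that guesses the information it lacks. With restarts, it recovers the signal from any $m\ge2n$ measurements, the smallest possible number, and it needs no initial estimate. The number of polynomial-time trials is exponential, with an explicit exponent that vanishes at the Bayes threshold. We also show that (i) $2^{n/16}$ trials always suffice; (ii) at $m=2n$ the exponent is optimal among all methods that generate candidates from $2n-1$ measurements and test them on the last one.

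## 1. Motivation

In phase retrieval one observes
$$y_a=|(Ax_*)_a|,\qquad a=1,\dots,m, \tag{1}$$
and wants to find $x_*\in\mathbb C^n$. We take $A_{ai}$ i.i.d. $\mathcal{CN}(0,1/n)$. The signal is independent of $A$ and satisfies $\|x_*\|^2/n\to1$, and $m/n\to\delta<\infty$. Error is measured by $\operatorname{dist}(x,x_*)=\min_\theta\|x-e^{\mathrm i\theta}x_*\|$.

Ma, Xu and Maleki [1] introduced the approximate message passing (AMP) algorithm AMP.A for this model. Their main theorem says that, from a correlated initial estimate, its state evolution converges to zero error when $\delta>64/\pi^2-4\approx2.48$. They proved local convergence for all $\delta>2$ and asked how the basin of attraction can be reached. Maillard, Loureiro, Krzakala and Zdeborová [2] placed the information-theoretic threshold at $2$ and evaluated the threshold of Bayes-optimal AMP as $\delta_{\rm B}\approx2.027$. In the real model, spectral and random initializations of AMP have since been justified [3, 4], and no first-order method with boundedly many iterations beats Bayes-optimal AMP [5].

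On the algebraic side, $2n$ generic measurements determine almost every signal [6], and no family of $2n-1$ does [7]. Algebraic inversion at the identifiability threshold is studied in [8]. Generic solvers are expensive: the bilinear Bézout number, which counts the paths in homotopy continuation, is $\binom{2n-2}{n-1}=4^{n-o(n)}$. For real signals, lattice reduction succeeds with $n+1$ measurements [9, 10]. It relies on the missing signs being discrete, and complex phases are not. Three questions remain.

- **Q.1** Can message passing recover the signal below $\delta_{\rm B}$, and at what cost?
- **Q.2** Can it do so from exactly $2n$ measurements?
- **Q.3** Is the cost necessary?

To answer Q.1, we let AMP generate its own side information and compute the probability that this behaves like true side information. To answer Q.2, we add a multiscale Newton method that tolerates a square, badly conditioned Jacobian. For Q.3, we determine the exponent of the number of candidates left by $2n-1$ measurements.

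Several ingredients come from earlier work. Guessing when message passing stalls, and counting the guesses by an area, is the idea of the Maxwell decoder of Méasson, Montanari and Urbanke [11] for erasure codes. Our converse adapts their area argument. Our guesses follow the update of algorithmic stochastic localization [12, 13], which was designed for sampling in regimes where AMP computes the true mean. We use it where AMP does not. The rest of the iteration is Bayes-optimal generalized AMP [14, 15].

## 2. AMP.G Algorithm

For $v\in(0,1]$, let $P\sim\mathcal{CN}(0,1-v)$ and $Z-P\sim\mathcal{CN}(0,v)$ be independent, and let $Y=|Z|$. Given $(P,Y)$, the phase of $Z$ has a von Mises law. With $R=I_1/I_0$ the ratio of modified Bessel functions, set
$$g_v(p,y)=\frac{\mathbb E[Z-P\mid P=p,Y=y]}v=\frac1v\Big(y\,R\Big(\frac{2y|p|}v\Big)\frac p{|p|}-p\Big),\qquad J(v)=\mathbb E|g_v(P,Y)|^2,$$
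where $g_v(0,y)=0$. The function $g_v$ is continuous and $|g_v|\le(y+|p|)/v$. The function $J$ is continuous and $J(1)=0$. Replacing $R$ by $1$ in $vg_v$ gives the nonlinearity of AMP.A.

Bayes-optimal AMP turns mean square error $v$ into $1/(1+\delta J(v))$. We measure its deficit by
$$D_\delta(v)=\frac1v-1-\delta J(v),\qquad \Gamma_\delta(v)=\max_{v\le u\le1}D_\delta(u),\qquad \Sigma(\delta)=\int_0^1\Gamma_\delta(v)\,dv. \tag{2}$$
It makes progress exactly where $D_\delta<0$. Its threshold is therefore $\delta_{\rm B}=\sup_{v<1}\bar\delta(v)$, where $\bar\delta(v)=(1-v)/(vJ(v))$. We add just enough side information to cover the deficit.

**Definition 1.** Fix $\eta>0$. The state evolution starts from $v_0=1$, $\gamma_0=0$ and is given by
$$\gamma_{t+1}=\eta+\Gamma_\delta(v_t),\qquad \frac1{v_{t+1}}=1+\delta J(v_t)+\gamma_{t+1}.$$
We write $\Delta_t=\gamma_{t+1}-\gamma_t$ and $C_T=\sum_{t<T}\Delta_tv_t$.

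Since $\Gamma_\delta\ge D_\delta$, we have $1/v_{t+1}\ge1/v_t+\eta$. So $v_t\downarrow0$ and $\Delta_t\ge0$. Writing $v_t=\int_0^1\mathbf 1\{v\le v_t\}\,dv$ and telescoping gives
$$C_T\le\eta+\Sigma(\delta). \tag{3}$$

*AMP with guessing* (AMP.G) starts from $x^0=b^0=0$ and $g^{-1}=0$. With independent $\xi^t\sim\mathcal{CN}(0,I_n)$, it computes
$$\begin{aligned}
p^t&=Ax^t-v_tg^{t-1},\qquad g^t=g_{v_t}(p^t,y),\\
b^{t+1}&=b^t+\Delta_tx^t+\sqrt{\Delta_t}\,\xi^t,\\
x^{t+1}&=v_{t+1}\big(A^{\rm H}g^t+\delta J(v_t)x^t+b^{t+1}\big).
\end{aligned} \tag{4}$$
Let $\mathbb P$ be the law of this process. Let $\mathbb P^*$ be the law of the *oracle process*, in which the second line has $\Delta_tx_*$ in place of $\Delta_tx^t$. The oracle process is used only in the analysis. Throughout, "with high probability" (w.h.p.) means with probability tending to one.

**Theorem 1 (asymptotic characterization).** Fix $\delta,\eta>0$ and $T\ge1$.

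(a) Under $\mathbb P^*$, both $\|x^T\|^2/n$ and $x_*^{\rm H}x^T/n$ tend to $1-v_T$ in probability. Hence $\|x^T-x_*\|^2/n\to v_T$.

(b) Let $\mathcal S_n$ be events determined by $(x_*,A,b^1,\dots,b^T)$, with $\mathbb P^*(\mathcal S_n)\to1$. For every $\varepsilon>0$, w.h.p.,
$$\mathbb P(\mathcal S_n\mid x_*,A)\ge e^{-n(C_T+\varepsilon)}.$$
Here $A$ may include further independent rows that (4) does not use.

The proof is in Appendix A.

## 3. Main results

### 3.1 Recovery from 2n measurements

A *trial* is one run of AMP.G followed by the refinement of Section 4. It uses polynomially many real operations, where we allow random sampling, Bessel functions and singular value decompositions.

**Theorem 2 (exact recovery).** Suppose $m\ge2n$ and $m/n\to\delta$. Fix $\varepsilon>0$. With
$$N=\big\lceil e^{n(\Sigma(\delta)+\varepsilon)}\big\rceil$$
trials, the algorithm of Section 4 returns, w.h.p., a vector $\hat x$ with $\operatorname{dist}(\hat x,x_*)\le2^{-n}$. On the same event, every further Gauss–Newton step at least halves the error.

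**Theorem 3 (size of the exponent).** On $[2,\infty)$ the function $\Sigma$ is convex and nonincreasing, and it vanishes exactly when $\delta\ge\delta_{\rm B}$. Moreover,
$$0<\Sigma(2)<0.0424<\frac{\log2}{16},\qquad 2<\delta_{\rm B}<2.06.$$
In particular, $\lceil2^{n/16}\rceil$ trials suffice for every $m\ge2n$.

The proofs are in Appendices C and D. We make three comments.

1. Compared with [1], the number of measurements drops from about $2.48n$ to exactly $2n$. No correlated initial estimate is assumed, and the iterates converge to the signal at finite $n$.
2. The gain over Bayes-optimal AMP is the range $2\le\delta\le\delta_{\rm B}$. Below $\delta_{\rm B}$ the running time is exponential, although memory stays polynomial. The base is less than $1.045$, against $4$ for the homotopy path count. Above $\delta_{\rm B}$ we claim no improvement over Bayes-optimal AMP.
3. Convexity gives $\Sigma(\delta)\le0.0424\,(\delta_{\rm B}-\delta)/(\delta_{\rm B}-2)$ on $[2,\delta_{\rm B}]$.

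### 3.2 Sharpness of the exponent

At $m=2n$ our trials use $2n-1$ measurements, and the last one selects among them. No method of this form has a smaller exponent, whatever time it spends on each candidate.

**Theorem 4 (optimal list size).** Let $m=2n-1$ and $x_*\sim\mathcal{CN}(0,I_n)$. Fix $\varepsilon>0$.

(a) W.h.p., one of $\lceil e^{n(\Sigma(2)+\varepsilon)}\rceil$ trials ends within distance $2^{-n}$ of $x_*$.

(b) There is $r>0$ with the following property. Any list of at most $e^{n(\Sigma(2)-\varepsilon)}$ vectors, formed from $(A,y)$ and independent randomness, w.h.p. contains no $x$ with $\operatorname{dist}(x,x_*)\le r\sqrt n$.

The proof is in Appendix E. Part (b) is not a running-time lower bound for algorithms that use all $2n$ measurements jointly.

## 4. Refinement and selection

### 4.1 Refinement

Refinement uses only the first $M=2n-1$ rows. In this subsection and Appendix B, $A$ and $y$ are restricted to those rows. Identify $\mathbb C^n$ with $\mathbb R^{2n}$. Let $\phi(x)$ be the vector of phases of $Ax$, with phase $1$ at zero entries, and define the real-linear map
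$$K_xh=\operatorname{Re}\big(\overline{\phi(x)}\circ Ah\big).$$
This is the Jacobian of $x\mapsto|Ax|$. It satisfies $K_xx=|Ax|$ and $K_x(\mathrm ix)=0$. The *Gauss–Newton step* is $x\mapsto x+K_x^+(y-|Ax|)$, where $K_x^+$ is the pseudoinverse.

Since $K_x$ has very small singular values, we can guarantee this step only very near $x_*$. To get there, we guess both the badly linearized rows and the badly conditioned part of the error.

**Halving step at radius $r$.** Let $k=\lceil r^{1/4}n+n^{2/3}\rceil$.

1. Choose a uniformly random set $S$ of $k$ rows. Let $\tilde K$ be $K_x$ with these rows set to zero.
2. Let $V$ be spanned by the top $M-2k$ right singular vectors of $\tilde K$. Let $\hat h$ minimize $\|\tilde Kh-(y-|Ax|)\|$ over $h\in V$.
3. Draw $\omega$ uniformly from the ball of radius $\frac54r\sqrt n$ in $V^\perp$. Return $x+\hat h+\omega$.

The amount guessed shrinks as $r$ is halved, so all scales together are cheap.

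**Lemma 1 (local convergence).** There is an absolute constant $C$ such that, for every fixed $0<r\le400^{-4}$, the following hold w.h.p. over $A$.

(a) From every $x$ with $\operatorname{dist}(x,x_*)\le r\sqrt n$, the $\lceil5\log_2n\rceil$ halving steps at radii $r,r/2,r/4,\dots$ end within distance $n^{-4}$ of $x_*$ with probability at least $\exp(-Cr^{1/8}n)$.

(b) At every $x$ with $\operatorname{dist}(x,x_*)\le n^{-4}$, the Gauss–Newton step at least halves the distance.

The proof is in Appendix B.

### 4.2 The complete algorithm

Given $\varepsilon$, set $\eta=\varepsilon/4$. Choose $r\le400^{-4}$ with $Cr^{1/8}\le\varepsilon/4$, and then $T$ with $v_T<r^2$. A trial runs $T$ iterations of AMP.G on the first $m-1$ rows, then the halving steps of Lemma 1, then $n^2$ Gauss–Newton steps. Among the outputs $x$ of $N$ independent trials, the algorithm returns one that minimizes $\big||(Ax)_m|^2-y_m^2\big|$.

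## 5. Future work

It remains open whether subexponential time is possible for some $\delta<\delta_{\rm B}$. For $2<\delta<\delta_{\rm B}$ we do not know that $\Sigma(\delta)$ is the best restart exponent, and guesses aimed at the most uncertain directions may lower it. Noisy measurements would require new refinement and selection steps.

## Appendix A. Proof of Theorem 1

We condition on $x_*$ and write $q_t=1-v_t$, $J_t=J(v_t)$ and $J_{-1}=0$.

**Scalar identities.** Let $W_q$ be a complex Brownian motion with $\mathbb E|W_q|^2=q$. Put $Z=W_1$, $P_t=W_{q_t}$ and $G_t=g_{v_t}(P_t,|Z|)$. By the Markov property, $G_t=\mathbb E[Z-P_t\mid\mathcal H_t]/v_t$, where $\mathcal H_t=\sigma(|Z|,W_{[0,q_t]})$. For $q\ge q_t$,
$$\mathbb E[W_q\mid Z,W_{[0,q_t]}]=P_t+\frac{q-q_t}{v_t}(Z-P_t).$$
It follows that $(G_t)$ is an $(\mathcal H_t)$-martingale and that
$$\mathbb E\,\overline{G_s}G_t=J_{\min(s,t)},\qquad \mathbb E\,\overline{W_q}G_t=(q-q_t)_+J_t. \tag{5}$$
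Also $J_t>J_{t-1}$ for $t\ge1$. Indeed, given $(Z,P_{t-1})$, the variable $G_{t-1}$ is constant, while $G_t$ is a nonconstant continuous function of the nondegenerate Gaussian $P_t$.

**Setup for (a).** We work under $\mathbb P^*$, and all limits are in probability. In both $\mathbb C^n$ and $\mathbb C^m$, write $\langle a,b\rangle=a^{\rm H}b/n$, and write $a\simeq b$ if $\|a-b\|/\sqrt n\to0$. Set $z=Ax_*$, $h^{-1}=0$, and
$$h^t=A^{\rm H}g^t-\delta J_t(x_*-x^t),\quad k^t=h^t-h^{t-1},\quad d^t=g^t-g^{t-1},\quad e^t=k^t+\sqrt{\Delta_t}\,\xi^t.$$
Then $d^0=0$ and $k^0=0$. The oracle recursion gives
$$\frac{x^t-x_*}{v_t}=-x_*+\sum_{s<t}e^s,\qquad \frac{p^{t+1}-z}{v_{t+1}}=\frac{p^t-z}{v_t}+Ae^t-d^t. \tag{6}$$

We prove two statements by induction on $t$.

- (i) The vectors $x_*,k^0,\xi^0,\dots,k^{t-1},\xi^{t-1}$ have pairwise inner products tending to zero, and $\langle k^s,k^s\rangle\to\delta(J_s-J_{s-1})$ for $s<t$.
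- (ii) The empirical law of the entries of $(z,p^0,\dots,p^t)$ tends to the law of $(Z,P_0,\dots,P_t)$ in Wasserstein-2 distance.

Both hold at $t=0$. Assume them at $t$. By (i), $\langle e^s,e^s\rangle\to1/v_{s+1}-1/v_s$ for $s<t$. So (6) gives
$$\langle x_*,x^s\rangle\to q_s,\qquad\langle x^s,x^{s'}\rangle\to q_{\min(s,s')}\qquad(s,s'\le t). \tag{7}$$
Since $g_v$ is continuous with linear growth, (ii) and (5) give
$$\langle d^s,d^{s'}\rangle\to\delta(J_s-J_{s-1})\mathbf 1\{s=s'\}\qquad(s,s'\le t).$$
The limiting Gram matrices of $(x_*,x^1,\dots,x^t)$ and $(d^1,\dots,d^t)$ are thus nonsingular.

We use Gaussian conditioning as in [16]. Let $\mathcal U$ and $\mathcal W$ be the complex spans of the vectors multiplied so far by $A$ and by $A^{\rm H}$, and let $\Pi$ denote orthogonal projection. Given the past, $\Pi_{\mathcal W}^\perp A\Pi_{\mathcal U}^\perp$ has the law of $\Pi_{\mathcal W}^\perp\tilde A\Pi_{\mathcal U}^\perp$ for an independent copy $\tilde A$. This holds because each product reveals a linear projection of $A$ chosen from the past, and orthogonal components of $A$ are independent. We also use that $\|A\|$ is bounded w.h.p.

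**The product $A^{\rm H}d^t$, for $t\ge1$.** Here $\mathcal U=\operatorname{span}(x_*,x^1,\dots,x^t)$ and $\mathcal W=\operatorname{span}(d^1,\dots,d^{t-1})$. For $s\le t$, (ii) and (5) give
$$\langle x^s,A^{\rm H}d^t\rangle=\langle p^s+v_sg^{s-1},d^t\rangle\to\delta J_t(q_s-q_t)_+-\delta J_{t-1}(q_s-q_{t-1})_+.$$
The same limit holds for $x_*$, with $1$ in place of $q_s$. Comparing with (7) shows that $\Pi_{\mathcal U}k^t\simeq0$. Moreover, $\Pi_{\mathcal U}^\perp k^t=\Pi_{\mathcal U}^\perp A^{\rm H}d^t$ and $\Pi_{\mathcal W}d^t\simeq0$. Conditioning yields
$$k^t\simeq\sqrt{\delta(J_t-J_{t-1})}\,\zeta,$$
with $\zeta$ standard complex Gaussian and independent of the past. The vector $\xi^t$ is also fresh, so (i) holds at $t+1$. For $t=0$ this is immediate.

**The product $Ae^t$.** Now $\mathcal W=\operatorname{span}(d^1,\dots,d^t)$, and $\Pi_{\mathcal U}e^t\simeq0$. For $s\le t$ we have $A^{\rm H}d^s-k^s\in\mathcal U$. Hence
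$$\langle d^s,Ae^t\rangle=\langle k^s,e^t\rangle+o(1)=\langle d^s,d^t\rangle+o(1),$$
and so $\Pi_{\mathcal W}Ae^t\simeq d^t$. Conditioning yields
$$Ae^t-d^t\simeq\sqrt{1/v_{t+1}-1/v_t}\,\zeta'$$
with a fresh standard Gaussian $\zeta'$. The second identity in (6) is then the Brownian bridge transition from $P_t$ to $P_{t+1}$ given $Z$. This proves (ii) at $t+1$. Part (a) follows from (7).

**Proof of (b).** Given $(x_*,A)$, the iterate $x^t$ is the same function of $b^1,\dots,b^t$ under both laws. In terms of the oracle noise, the log-likelihood ratio of $(b^1,\dots,b^T)$ is
$$\ell=\log\frac{d\mathbb P^*}{d\mathbb P}=\sum_{t<T}\Big(\Delta_t\|x_*-x^t\|^2+2\sqrt{\Delta_t}\operatorname{Re}\,(x_*-x^t)^{\rm H}\xi^t\Big).$$
By (a), $\ell/n\to C_T$ under $\mathbb P^*$. Now
$$\mathbb P(\mathcal S_n\mid x_*,A)\ge e^{-n(C_T+\varepsilon/2)}\,\mathbb P^*\big(\mathcal S_n,\ \ell\le n(C_T+\varepsilon/2)\mid x_*,A\big).$$
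The last factor has mean tending to one, so it exceeds $1/2$ w.h.p. ∎

## Appendix B. Proof of Lemma 1

**Properties of $A$.** Let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. The following hold w.h.p.

- (R1) $\|A\|\le3$, $\min_ay_a\ge1/n$, and $\#\{a:y_a\le s\}\le3s^2n+n^{2/3}$ for all $s>0$.
- (R2) For each integer $k\in[n^{2/3},n]$, we have $\|K_{x_*}u\|\ge\frac k{8n}\|u\|$ on some real subspace of dimension $M-k$.
- (R3) $\sigma_M(K_{x_*})\ge2n^{-2}$ and $\prod_{j\le M}\sigma_j(K_{x_*})=e^{-n+o(n)}$.

For (R1), $\|A\|\to1+\sqrt2$, and the $y_a^2$ are i.i.d. exponential with mean tending to one. Apply a union bound and the Dvoretzky–Kiefer–Wolfowitz inequality.

In a real orthonormal basis beginning with $x_*/\|x_*\|$ and $\mathrm ix_*/\|x_*\|$, the matrix of $K_{x_*}$ is $[\,y/\|x_*\|,\ 0,\ G\,]$. Here $G$ is $M\times(M-1)$, has i.i.d. $\mathcal N(0,1/(2n))$ entries, and is independent of $y$. A standard Gaussian $M\times(M-k)$ matrix has least singular value at least $\sqrt M-\sqrt{M-k}-\tau$, except with probability $e^{-\tau^2/2}$ [17]. Taking $\tau=k/(4\sqrt M)$ and a union bound over $k$ gives (R2).

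By rotation invariance, the singular values in (R3) are distributed as those of a square matrix with i.i.d. $\mathcal N(0,1/(2n))$ entries whose first column is multiplied by a factor tending to $\sqrt2$. Before this rescaling, $n\sigma_M$ converges in law to a positive variable [18], and the squared determinant has the law of $(2n)^{-M}\prod_{j\le M}\chi_j^2$ with independent factors. This gives (R3).

These properties are unchanged if $x_*$ is multiplied by a phase. Given $x$, we may thus assume $x^{\rm H}x_*\ge0$. Put $h=x_*-x$ and $w=Ah$, so that $\|h\|=\operatorname{dist}(x,x_*)$. Let $e=y-|Ax|-K_xh=y-K_xx_*$. Then
$$|\phi_a(x)-\phi_a(x_*)|\le\frac{2|w_a|}{y_a},\qquad |e_a|=\frac{y_a}2|\phi_a(x)-\phi_a(x_*)|^2\le\frac{2|w_a|^2}{y_a}. \tag{8}$$

**Proof of (a).** Consider one step at any radius $r\le400^{-4}$, with $\|h\|\le r\sqrt n$. Let
$$S_0=\{a:\ y_a\le r^{1/6}\ \text{ or }\ |w_a|>r^{2/3}\}.$$
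By (R1), $|S_0|\le(3r^{1/3}+9r^{2/3})n+n^{2/3}\le k$. So $S\supseteq S_0$ with probability at least $\binom Mk^{-1}$. Assume this happens.

Outside $S$ we have $|w_a|/y_a\le r^{1/2}$. By (8), for every $u$,
$$\|e_{S^c}\|\le6r^{3/2}\sqrt n,\qquad\|((K_x-K_{x_*})u)_{S^c}\|\le6r^{1/2}\|u\|.$$
Within the subspace of (R2), the conditions $(K_{x_*}u)_S=0$ leave dimension at least $M-2k$. On this smaller subspace,
$$\|\tilde Ku\|\ge(r^{1/4}/8-6r^{1/2})\|u\|\ge r^{1/4}\|u\|/16.$$
Hence $\sigma_{M-2k}(\tilde K)\ge r^{1/4}/16$, and
$$\|\hat h-\Pi_Vh\|\le16r^{-1/4}\|e_{S^c}\|\le96r^{5/4}\sqrt n\le r\sqrt n/4.$$
The space $V^\perp$ has dimension $2k+1$. So $\|\omega-\Pi_V^\perp h\|\le r\sqrt n/4$ with probability $5^{-2k-1}$. The new distance is therefore at most $r\sqrt n/2$ with probability at least
$$\binom Mk^{-1}5^{-2k-1}\ge\tfrac15(140n/k)^{-k}\ge\exp\big(-C'\sqrt{kn}\big),$$
for an absolute constant $C'$.

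At radius $2^{-j}r$ we have $\sqrt{kn}\le2^{-j/8}r^{1/8}n+2n^{5/6}$. Summing over the $O(\log n)$ steps gives the stated probability. The final distance is at most $n^{-5}\sqrt n$.

**Proof of (b).** By (8) and (R1), $\|K_x-K_{x_*}\|\le18n\|h\|\le n^{-2}$ and $\|e\|\le18n\|h\|^2$. Thus $\sigma_M(K_x)\ge n^{-2}$, and the kernel of $K_x$ is $\mathbb R\,\mathrm ix$. Since $x^{\rm H}h$ is real, $h$ is orthogonal to this kernel. The new point is therefore $x_*+K_x^+e$, and $\|K_x^+e\|\le18n^3\|h\|^2\le\|h\|/2$. ∎

## Appendix C. Proof of Theorem 2

Appendix D shows that $\Sigma(\delta)$ is finite. Apply Theorem 1(b), with $\varepsilon/4$, to the event $\|x^T-x_*\|\le r\sqrt n$. Combine it with (3) and Lemma 1. W.h.p. over the data, a trial ends within distance $2^{-n^2}$ of $x_*$ with probability at least $e^{-n(\Sigma(\delta)+3\varepsilon/4)}$. So w.h.p. one of the $N$ outputs, say $x'$, is that close.

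Let $a^{\rm H}$ be the last row of $A$. It is independent of $x_*$ and of all the outputs. For an output $x$, put $Q_x=xx^{\rm H}-x_*x_*^{\rm H}$. Its selection score is $|a^{\rm H}Q_xa|$.

The variable $n\,a^{\rm H}Q_xa$ is a combination of independent unit exponentials, with the eigenvalues of $Q_x$ as coefficients. If $Q_x\ne0$, its density is at most $1/\|Q_x\|$. By a union bound, with probability at least $1-2/n$ every output satisfies
$$|a^{\rm H}Q_xa|\ge\|Q_x\|/(n^2N).$$
Also $\|a\|^2\le2$ w.h.p. Since $\hat x$ has the least score,
$$\|Q_{\hat x}\|\le2n^2N\|Q_{x'}\|\le6n^2N\,2^{-n^2}\|x_*\|.$$
Finally, $Q_x$ has rank at most two, so
$$2\|Q_x\|^2\ge\|x\|^4+\|x_*\|^4-2|x^{\rm H}x_*|^2\ge\tfrac12\|x_*\|^2\operatorname{dist}(x,x_*)^2.$$
Thus $\operatorname{dist}(\hat x,x_*)\le12n^2N2^{-n^2}\le2^{-n}$ for large $n$. Lemma 1(b) gives the last assertion. ∎

## Appendix D. Proof of Theorem 3

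For each $v$, $\Gamma_\delta(v)$ is a maximum of nonincreasing affine functions of $\delta$. So $\Sigma$ is convex and nonincreasing. It vanishes exactly when $D_\delta\le0$ everywhere, that is, when $\delta\ge\delta_{\rm B}$. For the rest of this appendix, $q=1-v$.

### D.1 A formula for the deficit

Let $f_\nu(u)=\sum_{j\ge0}u^j/(j!(j+\nu)!)$, so that $I_\nu(2\sqrt u)=u^{\nu/2}f_\nu(u)$. Given $P=p$, the variable $Y$ has the Rice density
$$\varrho_v(y\mid p)=\frac{2y}v\,e^{-(y^2+|p|^2)/v}I_0(2y|p|/v).$$
Hence $(\alpha,\beta)=(|P|^2/(qv),\,Y^2/v)$ has density $ve^{-\alpha-\beta}f_0(q\alpha\beta)$.

Let $U=X_1X_2$, where $X_1,X_2$ are independent unit-scale Gamma variables of shapes $1$ and $2$. Then $\mathbb EU^j=j!(j+1)!$. With $\psi=f_0-uf_1^2/f_0$,
$$v-v^2J(v)=\mathbb E\big|Z-\mathbb E[Z\mid P,Y]\big|^2=\mathbb E\,Y^2\big(1-R(2Y|P|/v)^2\big)=v^2\,\mathbb E\psi(qU). \tag{9}$$
Since $\mathbb Ef_1(qU)=1/v$, we get
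$$D_2(v)=\mathbb E\varphi(qU)-1,\qquad\varphi=2\psi-f_1.$$
Vandermonde's identity gives
$$f_\mu f_\nu=\sum_j\frac{(2j+\mu+\nu)!\,u^j}{j!\,(j+\mu)!\,(j+\nu)!\,(j+\mu+\nu)!}. \tag{10}$$
Consequently,
$$f_0\varphi=\sum_jc_j\frac{u^j}{j!^2},\qquad c_j=\frac1{(j+1)^2}\binom{2j}j.$$

### D.2 Bounds

We claim that
$$\frac14f_2\le\varphi\le\frac14f_2+\frac{14}{25}f_3+\frac{13}{60}+\frac{113}{200f_0}\qquad(u\ge0). \tag{11}$$
Multiply by $f_0$ and compare coefficients of $u^j$, each divided by $(2j)!/j!^4$. By (10), the normalized coefficient of $f_0(\varphi-\frac14f_2)$ is
$$\frac{5j+7}{2(j+1)^2(j+2)^2}>0.$$
That of $f_0(\varphi-\frac14f_2-\frac{14}{25}f_3)$ is
$$\lambda_j=\frac{1407+1559j+253j^2-99j^3}{50(j+1)^2(j+2)^2(j+3)^2}.$$
It remains to check that $\binom{2j}j\lambda_j\le\frac{13}{60}+\frac{113}{200}\mathbf 1\{j=0\}$. Equality holds at $j=0,1$. At $j=2,3,4,5$ the left side is at most $0.159$, $0.158$, $0.17$ and $0.141$. For $j\ge6$ it is negative. This proves (11).

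With $L=\log(1/v)$, the moments of $U$ give
$$S_2(q):=\mathbb Ef_2(qU)=\sum_j\frac{q^j}{j+2}=\frac{L-q}{q^2},$$
$$S_3(q):=\mathbb Ef_3(qU)=\sum_j\frac{q^j}{(j+2)(j+3)}=\frac{q-q^2/2-vL}{q^3}.$$
The lower bound in (11) shows that $D_2(v)\to\infty$ as $v\to0$. So $\Sigma(2)>0$ and $\delta_{\rm B}>2$.

For the last term of (11), use $f_0(u)\ge(1+u/2)^2$. Let $X_2'$ be an independent copy of $X_2$ and put $s=\sqrt{qX_2X_2'/2}$. Then
$$\mathbb E\frac1{f_0(qU)}\le\mathbb Ee^{-qX_1X_2X_2'/2}=\mathbb E\frac1{1+s^2}\le1-\frac{(\mathbb Es)^2}{1+\mathbb Es^2}=1-\frac{81\pi^2}{512}\,\frac q{1+2q},$$
where the second inequality is Cauchy–Schwarz. Therefore
$$D_2(v)\le F(q):=\frac14S_2(q)+\frac{14}{25}S_3(q)-\frac{131}{600}-\frac{0.882\,q}{1+2q}.$$

The function $F$ is convex and $F(0)=0$. From $S_2(\frac45)=1.26474\ldots$ and $S_3(\frac45)=0.30881\ldots$ we get $-0.0007<F(\frac45)<0$. Convexity now shows that $F\le0$ on $[0,\frac45]$, that $F>-0.001$ on $[\frac45,1)$, and that $\Gamma_2(v)\le\max(0,F(q))$.

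The integrals of $S_2$, $S_3$ and $q/(1+2q)$ over $[\frac45,1]$ are, respectively,
$$\tfrac14\log5,\qquad\tfrac18-\tfrac1{32}\log5,\qquad\tfrac1{10}-\tfrac14\log\tfrac{15}{13}.$$
Thus
$$\Sigma(2)\le\int_{4/5}^1(F+0.001)\,dq<0.10060+0.04184-0.04366-0.05664+0.0002<0.0424.$$

For $j\ge1$, the coefficient of $q^j$ in $\frac14S_2+\frac{14}{25}S_3$ is at most $0.28/j$. So for $q\ge\frac45$,
$$F(q)\le F(q)-F(\tfrac45)\le0.28\log(0.2/v).$$
Hence $vD_2(v)/q\le0.07/e<0.026$ for all $v\in(0,1)$. Since
$$\bar\delta(v)=\frac2{1-vD_2(v)/q}, \tag{12}$$
we obtain $\delta_{\rm B}<2.06$. ∎

### D.3 Shape of the deficit

The next lemma is needed for Theorem 4.

**Lemma 2.** There is $v_\star\in(0,1)$ such that $\Sigma(2)=\int_0^{v_\star}D_2(v)\,dv$. As $v$ decreases from $1$ to $v_\star$, $\bar\delta(v)$ increases continuously and strictly from $1$ to $2$.

*Proof.* The sequence $(c_k-1)/k^2$, $k\ge1$, begins $-\frac12,-\frac1{12},\frac1{36}$. It keeps increasing, because $c_{k+1}\ge2c_k$ and $(k+1)^2<2k^2$ for $k\ge3$.

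The ratio $(\varphi(u)-1)/u$ is the mean of $(c_{j+1}-1)/(j+1)^2$ under weights proportional to $u^j/j!^2$. These weights have a monotone likelihood ratio in $u$, so the ratio is strictly increasing. It follows that
$$\frac{D_2(1-q)}q=\mathbb E\Big[U\,\frac{\varphi(qU)-1}{qU}\Big]$$
increases strictly in $q$, from $-\frac12\mathbb EU=-1$ to $+\infty$. Let $1-v_\star$ be its zero. Then $\Gamma_2=\max(D_2,0)$, which gives the first claim. The second follows from (12). ∎

## Appendix E. Proof of Theorem 4

Part (a) is the first paragraph of Appendix C. For (b), we show that the posterior mass of $x_*$ is w.h.p. at most $e^{-n(\Sigma(2)-\varepsilon/2)}$.

**Step 1: an area bound.** Let $H(v)=-\mathbb E\log\varrho_v(Y\mid P)$. The I-MMSE formula [19] states that, for a complex input of finite variance observed in standard complex Gaussian noise, the derivative of the mutual information in the signal-to-noise ratio equals the minimum mean square error.

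The variable $P$ is such an observation of $Z$, at ratio $1/v-1$. Also $H(1)-H(v)=I(Z;P)-I(Z;P\mid Y)$. With (9), this gives
$$H(1)-H(v)=\int_v^1J(u)\,du.$$
In particular, $H$ is increasing. Dominated convergence gives $\mathbb E(Y-|P|)^2/v\to1/2$ as $v\to0$. Since Gaussians maximize entropy, $2H(v)\le\log(\pi ev)+o(1)$.

For every $v<v_\star$,
$$\Phi:=2H(v_\star)+\int_{v_\star}^1\Big(\frac1u-1\Big)du=2H(v)+\int_v^1\Big(\frac1u-1\Big)du-\int_v^{v_\star}D_2(u)\,du.$$
Letting $v\to0$ and using Lemma 2, we get
$$\Phi\le\log\pi-\Sigma(2). \tag{13}$$

**Step 2: a density that predicts $y$.** Take a partition $1=u_0>u_1>\dots>u_l=v_\star$. Put $\delta_0=0$ and $\delta_k=\bar\delta(u_k)$ for $k\ge1$, so that $\delta_l=2$. For $0\le k<l$, block $k$ consists of the rows with index in $(\delta_kn,\delta_{k+1}n]$.

For $k\ge1$, run AMP.G with ratio $\delta_k$ on the earlier blocks. Stop at the first $T$ with $v_T\le u_k$. By Lemma 2, $D_{\delta_k}\le0$ on $[u_k,1]$, so $C_T=\eta$. For $k=0$, take $T=0$. Define
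$$\tilde p_k=\mathbb E_\xi\prod_{a\in\text{block }k}\varrho_{v_T}\big(y_a\mid(Ax^T)_a\big),$$
where the expectation is over the guesses. This is a probability density for block $k$ of $y$, given $A$ and the earlier blocks. So $\tilde p(y\mid A)=\prod_k\tilde p_k$ is a probability density in $y$.

Under $\mathbb P^*$, the rows of block $k$ are independent of $(x_*,x^T)$. We have $|\log\varrho_v(y\mid p)|\le C_v(1+|\log y|+y^2+|p|^2)$. Theorem 1(a) and the law of large numbers therefore show that $n^{-1}$ times the logarithm of the product tends to $-(\delta_{k+1}-\delta_k)H(v_T)$. By Theorem 1(b), or directly when $k=0$, w.h.p.
$$n^{-1}\log\tilde p_k\ge-(\delta_{k+1}-\delta_k)H(u_k)-2\eta.$$
Summation by parts gives
$$\sum_{k<l}(\delta_{k+1}-\delta_k)H(u_k)=2H(v_\star)+\sum_{k=1}^l\bar\delta(u_k)\int_{u_k}^{u_{k-1}}J(u)\,du.$$
This tends to $\Phi$ as the mesh tends to zero, because $\bar\delta(u)J(u)=1/u-1$. Choose a fine partition and then a small $\eta$. By (13), w.h.p.
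$$n^{-1}\log\tilde p(y\mid A)\ge\Sigma(2)-\log\pi-\varepsilon/4. \tag{14}$$

**Step 3: the posterior mass.** Nonzero signals modulo phase form a Riemannian manifold of dimension $M=2n-1$, with distance $\operatorname{dist}$. On it the prior has density $\mu(x)=2\pi\|x\|\pi^{-n}e^{-\|x\|^2}$. The Lipschitz map $x\mapsto|Ax|\in\mathbb R^M$ has Jacobian determinant $\mathcal J(x)=\prod_{j\le M}\sigma_j(K_x)$ in absolute value, and $\mathcal J(x_*)>0$ almost surely.

By the area formula, $y$ has a density $p(y\mid A)$. The posterior is discrete, and it gives a solution $x$ of $|Ax|=y$ the mass
$$\frac{\mu(x)}{\mathcal J(x)\,p(y\mid A)}.$$
Since $\mathbb E[\tilde p/p]\le1$, we have $p\ge\tilde p/n$ w.h.p. Also $\mu(x_*)=(\pi e)^{-n+o(n)}$, and $\mathcal J(x_*)=e^{-n+o(n)}$ by (R3). With (14), the mass of $x_*$ is w.h.p. at most $e^{-n(\Sigma(2)-\varepsilon/2)}$.

Consequently, a list of at most $N'$ vectors, formed from $(A,y)$ and independent randomness, contains $x_*$ up to phase with probability at most
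$$o(1)+N'e^{-n(\Sigma(2)-\varepsilon/2)}. \tag{15}$$

**Step 4: approximate lists.** Choose $r\le400^{-4}$ with $Cr^{1/8}\le\varepsilon/8$. Take a list as in (b). From each entry, run the halving steps $\lceil e^{\varepsilon n/4}\rceil$ times independently. Replace each result by the limit of its Gauss–Newton iterates, discarding it if there is no limit.

The new list has at most $2e^{n(\Sigma(2)-3\varepsilon/4)}$ entries. By Lemma 1, outside an event of probability $o(1)$, it contains $x_*$ up to phase whenever the old list has an entry within distance $r\sqrt n$. By (15), the probability of this tends to zero. ∎
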